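# Calibration implies balance for overfitted single-index propensity scores under logistic assignment and Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propensity score regression (PSR) estimates treatment effects conditional on a few covariates by regressing on a fitted propensity score. Its justification requires an accurate score, which the usual fits do not provide when the number of covariates $p$ is proportional to the sample size $N$. We ask whether a single-index score with an estimated link can balance the covariates without being accurate. We assume logistic assignment, covariates that are Gaussian outside finitely many directions, and $p/N\to\kappa$ below the threshold for perfect separation. The index solves the unweighted score equations. Uniformly over compact classes of smooth increasing links, we show that a fit that is calibrated on its own sample asymptotically balances any prespecified bounded function of the covariates and potential outcomes. Calibrated fits exist if and only if $\kappa$ is below an explicit threshold. They are all inconsistent, and they all recover the same explicit link, which is not the logistic link. Below the threshold, we compute such a fit by a one-dimensional search. A local constant PSR based on it attains the classical uniform rate for twice differentiable conditional effects, with bounded outcomes and no outcome model.

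## 1. Introduction

Decisions about treatment often depend on a few characteristics $X^l$, such as age, whereas removing confounding requires a much longer vector $X$. Wu, Han, Tong and Li (2021) proposed PSR for this situation. It estimates the treatment contrast given $X^l$ and the propensity score, and then averages over the score. They observe that PSR uses only the balancing property of the score, and therefore suggest fitting a single-index model with an unknown link. They also report that the performance of PSR changes little with the dimension, up to $p=50$ at $N=500$.

Their theory assumes a $\sqrt N$-consistent coefficient vector, and does not describe a design with $p/N=0.1$. At a fixed ratio $p/N$, the error of a fitted logit does not vanish (Sur and Candès, 2019), so it eventually exceeds any vanishing bandwidth. Yet accuracy is only a sufficient condition for balance. We therefore ask whether the fitted single index can be a balancing score even though it is inconsistent.

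Under logistic assignment, an essentially Gaussian design, and the fitting rule of §2, the answer is yes. Fitting adds noise to each unit's index, which leaves residual confounding. It also pulls the index toward the unit's own treatment, which creates confounding of the opposite sign. The two effects cancel when the fitted probabilities are calibrated on the sample used to fit them. We prove three results in this setting.

1. **Calibration controls balance.** The imbalance of a prespecified bounded function is at most a constant times the calibration error, up to a logarithmic factor and a vanishing remainder. The link may be chosen from the data in any way within a compact smooth class (Theorem 1).
2. **The calibrated link is unique.** Up to an affine change of the index, its inverse is $\operatorname{logit}s-\Lambda^*(s-1/2)$ for an explicit $\Lambda^*>0$. It exists exactly when $\kappa$ is below an explicit threshold $\kappa^*$ (Theorem 2).
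3. **PSR keeps its rate.** For $\kappa<\kappa^*$, a data-driven version of this fit balances at rate $(\log N/N)^{1/2}$. With bounded outcomes, PSR then estimates a twice differentiable conditional effect at the uniform rate $(\log N/N)^{2/(4+l)}$ (Theorems 3 and 4).

In §2, we give the framework and discuss earlier work. In §3, we present the method and its properties. In §4, we discuss limitations. All proofs are in the Supplementary Material, which follows §4.

## 2. Motivations

### 2.1 Notation and assumptions

We observe $N$ independent copies of $(X,D,Y)$, where $X\in\mathbb R^p$, $D\in\{0,1\}$, and $Y=Y(D)$. Treatment is unconfounded, that is, $D$ is independent of $(Y(0),Y(1))$ given $X$. Let $e(X)=\mathbb P(D=1\mid X)$ and $V=\operatorname{logit}e(X)$. The target is
$$\tau(x)=\mathbb E\{Y(1)-Y(0)\mid X^l=x\},\qquad x\in\mathbb R^l .$$
We write $\mathbb P_N$ for a sample average, $a_-=\max(-a,0)$, and $\epsilon=(\log N/N)^{1/2}$. Throughout, $G$ is a standard normal variable independent of $(X,D,Y(0),Y(1))$.

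*Assumption 1.*

- (i) $p=\kappa N+O(N^{1/2})$, with $\kappa>0$.
- (ii) An unknown invertible linear map takes $(1,X)$ to $(B,Z)$, where $B=(1,B_\circ)\in\mathbb R^q$ contains $X^l$, and $Z\sim N(0,I_m)$ is independent of $B$. Moreover, $V=B^\top c_0$.
- (iii) The dimension $q$, the vector $c_0$, and the law of $B$ do not depend on $N$. The matrix $\mathbb E BB^\top$ is nonsingular, and $\mathbb E\exp(a|B|^2)<\infty$ for some $a>0$.
- (iv) $\kappa<\kappa_0:=\inf_c\mathbb E[\{(2D-1)(B^\top c+G)\}_-^2]$.

Part (ii) is not a sparsity condition. It holds under any logistic model in which the remaining covariates, given $X^l$, are Gaussian with a linear mean and a constant nonsingular covariance. One takes $B_\circ$ to consist of $X^l$ and, if it is nonzero, $V-\mathbb E(V\mid X^l)$. The simulation designs of Wu et al. (2021) have this form. In the Gaussian case, $\kappa_0$ is the threshold of Candès and Sur (2020), above which the treatment groups are linearly separable.

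### 2.2 Calibration and balance of a fitted score

For $L<\infty$, let $\mathcal G_L$ be the class of distribution functions $g$ whose density is $L$-Lipschitz and satisfies
$$\exp\{-L(1+u^2)\}\le g'(u)\le L\exp(-|u|/L).$$
This class is compact in the supremum norm. For large $L$, it contains the logistic and probit links.

Given $g$, the fitted index $\hat u_i=\hat\alpha_0+X_i^\top\hat\alpha$ and the fitted probability $\hat S_i=g(\hat u_i)$ are defined by
$$\sum_{i=1}^N(D_i-\hat S_i)(1,X_i^\top)=0.\tag{2.1}$$
These are the first-order conditions of a convex problem. We write $\hat S^g$ when the link needs to be shown.

For a function $f=f(X,Y(0),Y(1))$, define
$$\operatorname{Imb}(g,f)=\sup_\varphi\big|\mathbb P_N\{(D-\hat S)\varphi(\hat u)f\}\big|,\qquad \operatorname{Cal}(g)=\operatorname{Imb}(g,1),$$
where $\varphi$ ranges over 1-Lipschitz functions with $|\varphi|\le1$.

The calibration error $\operatorname{Cal}(g)$ is observable. It is small when, at each level of the index, the fraction treated agrees with the fitted probability. Estimating the link aims to achieve this. If $\operatorname{Imb}(g,f)$ is also small, treated and control units at each level have the same mean of $f$, which is what PSR needs.

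Calibration does not imply balance in general. On an independent sample, any index can be recalibrated, but this leaves its level sets, and hence the confounding within them, unchanged.

### 2.3 Comparison with existing methods using propensity scores

The theory of regression on an estimated covariate requires its error to be smaller than the bandwidth (Mammen, Rothe and Schienle, 2012; Wu, Bonvini, Kennedy, Brand and Xie, 2026). Su, Mou, Ding and Wainwright (2023) debias weighting with a logistic score for $p$ up to roughly $N^{2/3}$. For $p$ proportional to $N$, Yadlowsky (2022), Jiang, Mukherjee, Sen and Sur (2022), and Celentano and Wainwright (2023) obtain consistent estimators of average effects or means using linear outcome models. We use no outcome model, and the error of our score does not vanish.

Combining (2.1) with an estimated link underlies the Isotron (Kalai and Sastry, 2009) and the simple score estimator (Balabdaoui, Groeneboom and Hendrickx, 2019). The quantity $\operatorname{Imb}$ is a smooth version of multicalibration (Hébert-Johnson, Kim, Reingold and Rothblum, 2018). Li and Sur (2025) and Sterzinger (2026) calibrate high-dimensional classifiers for new units. Our results concern the units used in the fit.

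Two ingredients of our analysis come from earlier work. First, in logistic models with normal measurement error, a treatment-dependent shift of the noisy predictor removes the dependence on the true predictor (Stefanski and Carroll, 1987). Lockwood and McCaffrey (2016) study matching on treatment-specific functions of noisy covariates. Proposition 1 below is this known identity. Our contribution is to show that calibration forces overfitting to produce exactly the required shift.

Second, we describe the fitted index by the scalar model of Sur and Candès (2019), with a general link. To obtain rates and to allow arbitrary functions of $X$, we use the Kac–Rice formula. Maillard, Ben Arous and Biroli (2020) and Asgari, Montanari and Saeed (2025) applied that formula to empirical risks on the exponential scale. We need a bound that is accurate to a polynomial factor.

## 3. PSR with a calibrated score

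For $0\le\Lambda\le4$, define a noisy score $S_\Lambda$ by
$$\operatorname{logit}S_\Lambda=V+\sqrt\Lambda\,G+\Lambda(D-1/2).\tag{3.1}$$

**Proposition 1.** *We have $\mathbb P\{D=1\mid X,Y(0),Y(1),S_\Lambda\}=S_\Lambda$. Consequently, $\tau(x)=\mathbb E\{\beta(X^l,S_\Lambda)\mid X^l=x\}$, where*
$$\beta(x,s)=\mathbb E(Y\mid D=1,X^l=x,S_\Lambda=s)-\mathbb E(Y\mid D=0,X^l=x,S_\Lambda=s).$$

Thus, the two regressions of PSR remain valid with $S_\Lambda$ in place of $e(X)$. The noise level will be tied to the dimension through
$$\Psi(\Lambda)=\Lambda\,\mathbb E\{S_\Lambda(1-S_\Lambda)\}.$$

**Proposition 2.** *Under Assumption 1(ii)–(iii), $\Psi$ has a continuous positive derivative on $[0,4]$. The number*
$$\kappa^*:=\Psi(4)=\mathbb E\operatorname{sech}^2(V/2+G+2D-1)$$
*satisfies $4\exp(-1)\,\mathbb E[e(X)\{1-e(X)\}]\le\kappa^*\le\kappa_0$.*

If $e\equiv1/2$, then $\kappa^*\approx0.45$ and $\kappa_0=1/2$. Under Mechanisms A and B of Wu et al. (2021), $\mathbb E\{e(1-e)\}>0.1$. Hence $\kappa^*>0.14$, which exceeds their largest ratio $p/N$. For $\kappa<\kappa^*$, put $\Lambda^*=\Psi^{-1}(\kappa)$.

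Finally, for $0\le\Lambda<4$, define the link $g_\Lambda$ by
$$g_\Lambda^{-1}(s)=\operatorname{logit}s-\Lambda(s-1/2).\tag{3.2}$$
The extra term has the form of the reaction term of Thouless, Anderson and Palmer (1977).

### 3.1 Description of the approach

**Step 0.** For $\Lambda=0,1/N,2/N,\ldots$ below 4, solve (2.1) with the link $g_\Lambda$. Stop at the first value $\hat\Lambda$ for which
$$\Lambda\,\mathbb P_N\{\hat S(1-\hat S)\}\ge p/N,$$
and retain the fitted index $\hat u$.

**Step 1.** In each treatment group, regress $Y$ nonparametrically on $(X^l,\hat u)$, and take the difference.

**Step 2.** Average this difference over the units with $X^l$ near $x$.

All three steps use the same sample. Step 0 uses neither the outcomes nor the covariance of $X$. Under Assumption 1 with $\kappa<\kappa^*$, it stops with probability tending to one. Quantities that do not exist may be defined arbitrarily.

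### 3.2 Nonparametric estimator

We use a local constant version of PSR. Let $K$ be a bounded, symmetric probability density on $\mathbb R^l$ with compact support, and put $K_x=K\{(X^l-x)/h_1\}$. For $j\in\mathbb Z$, let $b_j(u)=\max(0,1-|u/h_2-j|)$. These triangular kernels sum to one. With $0/0=0$, define
$$\hat\mu_{dj}(x)=\frac{\mathbb P_N\{K_xb_j(\hat u)1(D=d)Y\}}{\mathbb P_N\{K_xb_j(\hat u)1(D=d)\}},\qquad \hat\beta(x,u)=\sum_jb_j(u)\{\hat\mu_{1j}(x)-\hat\mu_{0j}(x)\},$$
$$\hat\tau(x)=\mathbb P_N\{K_x\hat\beta(x,\hat u)\}\big/\mathbb P_NK_x.\tag{3.3}$$

### 3.3 Theoretical properties

The first two results concern all links in $\mathcal G_L$. The function $f$ may change with $N$, but it may not depend on the sample.

**Theorem 1.** *Under Assumption 1, for each $L$ there is a constant $C$ such that, for every nonrandom sequence of measurable functions $f(X,Y(0),Y(1))$ with $|f|\le1$,*
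$$\operatorname{Imb}(g,f)\le C\operatorname{Cal}(g)\{1-\log\operatorname{Cal}(g)\}+o_p(1)$$
*uniformly over $g\in\mathcal G_L$.*

Equation (2.1) imposes balance only for linear functions of $X$, and only in aggregate. Theorem 1 shows that a one-dimensional calibration check extends this to nonlinear functions of all $p$ covariates, within levels of the score.

**Theorem 2.** *Let Assumption 1 hold, and fix $L$.*

*(i) If $\kappa\ge\kappa^*$, there is $\eta>0$ such that $\mathbb P\{\inf_{g\in\mathcal G_L}\operatorname{Cal}(g)\ge\eta\}\to1$.*

*(ii) If $\kappa<\kappa^*$, then $\operatorname{Cal}(g_{\Lambda^*})=o_p(1)$. Moreover, every data-dependent $\hat g\in\mathcal G_L$ with $\operatorname{Cal}(\hat g)=o_p(1)$ satisfies*
$$\inf_{a\in\mathbb R,\,b>0}\|\hat g-g_{\Lambda^*}(a+b\,\cdot)\|_\infty=o_p(1),\qquad \mathbb P_N(\hat S^{\hat g}-\hat S^{g_{\Lambda^*}})^2=o_p(1),$$
*and $\mathbb P_N\{\hat S^{\hat g}-e(X)\}^2$ converges in probability to $\mathbb E\{S_{\Lambda^*}-e(X)\}^2>0$.*

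In particular, the correctly specified logistic fit is not calibrated. A calibrated fit recovers neither the true link nor the true probabilities, yet it balances.

We next give rates for the fit in Step 0. Let $u^*=g_{\Lambda^*}^{-1}(S_{\Lambda^*})$.

**Theorem 3.** *Let Assumption 1 hold with $\kappa<\kappa^*$, and fix $A\ge2$. Then $\hat\Lambda=\Lambda^*+O_p(\epsilon)$. Let $f(X,D,Y(0),Y(1))$ be nonrandom with $|f|\le1$. Let $\Phi_N$ be a nonrandom set of at most $N^A$ functions $\varphi(x,d,u)$ that are bounded by one and $N^A$-Lipschitz in $u$. There is a constant $C$ such that, with probability tending to one, every $\varphi\in\Phi_N$ satisfies*
$$\big|\mathbb P_N\{f\varphi(X^l,D,\hat u)\}-\mathbb E\{f\varphi(X^l,D,u^*)\}\big|\le C\big[\epsilon\{\mathbb E\varphi^2(X^l,D,u^*)\}^{1/2}+\epsilon^2\big].$$

This is the bound that Bernstein's inequality would give for independent copies of the exact balancing score $u^*$. It lets us analyze PSR as though that score were observed.

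*Assumption 2.* The potential outcomes satisfy $|Y(d)|\le1$. On a neighborhood of a compact set $\mathcal K\subset\mathbb R^l$, the density of $X^l$ is Lipschitz and bounded away from zero, $\mathbb E\{\exp(a|B|^2)\mid X^l\}$ is bounded for some $a>0$, and the first two derivatives of $\tau$ are bounded uniformly in $N$.

**Theorem 4.** *Let Assumptions 1 and 2 hold with $\kappa<\kappa^*$. Suppose $h_1\to0$ and $Nh_1^l\ge N^b$ for some $b>0$. Put $\epsilon_1=\{\log N/(Nh_1^l)\}^{1/2}$ and $h_2=\epsilon_1^{1/2}$. For any nonrandom sets $\mathcal K_N\subset\mathcal K$ of polynomial cardinality, the estimator (3.3) satisfies*
$$\max_{x\in\mathcal K_N}|\hat\tau(x)-\tau(x)|=O_p(h_1^2+\epsilon_1).$$

Take $h_1=(\log N/N)^{1/(4+l)}$, and evaluate $\hat\tau$ at the nearest point of a $1/N$-net of $\mathcal K$. The uniform error on $\mathcal K$ is then $O_p\{(\log N/N)^{2/(4+l)}\}$. This is the optimal rate even when $Y(1)-Y(0)$ is observed (Stone, 1982).

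## 4. Discussion

Under our assumptions, PSR does not need a consistent propensity score. Fitting the index by (2.1) with a link that is calibrated on the same sample already gives balance.

The assumptions matter in different ways. The cancellation uses the linearity of $V$: in the scalar model, the conditional log odds (S8) can be free of $B$ only if $V$ is linear in $B$. The Gaussian part of the design is used to derive the law of the index, and we have not shown that this law extends to other designs. We do not cover step-function links, or single-index estimators based on weighted score equations.

We prove rates of convergence but no central limit theorem, so confidence intervals in this regime remain open. We report no simulations, and our constants may deteriorate as $\kappa$ approaches the thresholds.

## Supplementary Material

Constants $C$ may change from line to line. They may depend on $L$, $A$, and the fixed quantities in the assumptions, but not on $N$ or $g$.

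By unconfoundedness, we may represent $(Y(0),Y(1))$ as a function of $(X,\omega)$, with $\omega$ independent of $(X,D)$. Then $O=(B,D,\omega)$ is independent of $Z$, and $f=f(O,Z)$. We write $\mathbf B$ and $\mathbf Z$ for the design matrices. The fit is invariant under invertible linear maps of $(1,X)$, so $\hat u=\mathbf B\hat c+\mathbf Z\hat w$. Its residual vector is $\hat r=D-g(\hat u)$.

### S1. Proofs of Propositions 1 and 2

The case $\Lambda=0$ of Proposition 1 is immediate. For $\Lambda>0$, put $T=\operatorname{logit}S_\Lambda$. Given $(X,Y(0),Y(1),D)$, it has law $N(V+\Lambda(D-1/2),\Lambda)$. The log likelihood ratio of $D=1$ to $D=0$ is $T-V$, so the conditional log odds equal $T$. This proves the first claim. The second follows by iterated expectation.

For Proposition 2, let
$$v=S_\Lambda(1-S_\Lambda)=\operatorname{Var}(D\mid B,\sqrt\Lambda D+G).$$
In a Gaussian channel, the derivative of the mean conditional variance with respect to the signal-to-noise ratio is minus the mean squared conditional variance (Guo, Wu, Shamai and Verdú, 2011). Applying this given $B$ yields $d\,\mathbb Ev/d\Lambda=-\mathbb Ev^2$. Since $0<v\le1/4$, with $v<1/4$ almost surely when $\Lambda>0$, we have $\Psi'=\mathbb E\{v(1-\Lambda v)\}>0$. Also, $d\log\mathbb Ev/d\Lambda\ge-1/4$, which gives the lower bound on $\kappa^*$.

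For the upper bound, take $\Lambda=4$ and $r=D-S_4$. Proposition 1 gives $\mathbb E(Br)=0$ and $\mathbb Er^2=\mathbb Ev$. Gaussian integration by parts gives $\mathbb E(Gr)=-2\mathbb Ev$. Because $r$ has the sign of $2D-1$, for every $c$,
$$2\mathbb Ev=-\mathbb E\{r(B^\top c+G)\}\le(\mathbb Ev)^{1/2}\big(\mathbb E[\{(2D-1)(B^\top c+G)\}_-^2]\big)^{1/2}.$$
Hence $4\mathbb Ev\le\kappa_0$. ∎

### S2. Preliminary bounds on the fit

**Lemma 1.** *Under Assumption 1, the following holds with probability tending to one. We have $\|(\mathbf B,\mathbf Z)\|\le C\sqrt N$, and for every $g\in\mathcal G_L$, (2.1) has a unique solution, with*
$$|\hat c|\le C,\qquad 1/C\le|\hat w|\le C,\qquad |\hat r|^2\ge N/C.$$

*Proof.* The norm bound and full column rank of the design are standard. We first show that, with probability tending to one,
$$\sum_i\{(2D_i-1)(B_i^\top c+Z_i^\top w)\}_-\ge N|(c,w)|/C\quad\text{for all }(c,w).\tag{S1}$$
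The left side is the maximum of $v^\top(\mathbf Bc+\mathbf Zw)$ over vectors $v$ with $(1-2D_i)v_i\in[0,1]$. Consider its minimum over $|(c,w)|=1$. By Gordon's inequality (Thrampoulidis, Oymak and Hassibi, 2015, Theorem 3), its lower-tail probability is at most twice that obtained by replacing $v^\top\mathbf Zw$ with $|w|\mathbf G^\top v+|v|\mathbf H^\top w$. Here, $\mathbf G\in\mathbb R^N$ and $\mathbf H\in\mathbb R^m$ are independent standard normal vectors.

In the new problem, choose $v_i=(1-2D_i)\zeta_i/M$, where
$$\zeta_i=\min\big[M,\{(2D_i-1)(B_i^\top c+|w|G_i)\}_-\big].$$
Its value is at least $|\zeta|(|\zeta|-|w||\mathbf H|)/M$.

Without truncation, $\mathbb E\zeta_1^2>\kappa|w|^2$ at every point of the compact set of pairs $(c,|w|)$. For $w\ne0$, this follows from $\kappa<\kappa_0$. For $w=0$, it follows from $0<e<1$ and the nonsingularity of $\mathbb EBB^\top$. By Dini's theorem, the inequality holds with a uniform margin for some finite $M$. The uniform law of large numbers and $|\mathbf H|^2/N\to\kappa$ now give (S1).

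Equation (2.1) is the first-order condition for the strictly convex loss $\sum_i\{\rho(u_i)-D_iu_i\}$, where $\rho(u)=\int_{-\infty}^ug$. Each term is at least $\{(2D_i-1)u_i\}_--C$, and the loss at zero is at most $CN$. By (S1), a unique minimizer exists and is bounded. It follows that $\mathbb P_N\hat u^2\le C$. At least half of the $\hat u_i$ are therefore bounded, and $|\hat r|^2\ge N/C$.

Finally, put $r^0=D-g(\mathbf Bc)$ for $|c|\le C$. Again, $|r^0|^2\ge N/C$. For fixed $(g,c)$, the ratio $|\mathbf Z^\top r^0|^2/|r^0|^2$ has law $\chi_m^2$. A finite net of pairs $(g,c)$, together with $\|\mathbf Z\|\le C\sqrt N$, gives $|\mathbf Z^\top r^0|\ge N/C$ uniformly. At $c=\hat c$,
$$|\mathbf Z^\top r^0|=|\mathbf Z^\top(r^0-\hat r)|\le L\|\mathbf Z\|^2|\hat w|.$$
Hence $|\hat w|\ge1/C$. ∎

### S3. The scalar model

For a link $g$ and $\vartheta=(c,\sigma,\lambda)$ with $\sigma,\lambda>0$, define $u$, $r$, and $z$ by
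$$u=B^\top c+\sigma G+\lambda r,\qquad r=D-g(u),\qquad z=G+\lambda r/\sigma.\tag{S2}$$
The solution is unique because $u+\lambda g(u)$ is increasing. Note that $u=B^\top c+\sigma z$.

Put $\kappa(g,\vartheta)=\lambda^2\mathbb Er^2/\sigma^2$. Call $\vartheta$ *$\eta$-stationary* if $|\mathbb E(Br)|+|\mathbb E(zr)|\le\eta$, and *stationary* if this holds with $\eta=0$. Integration by parts in $G$ gives
$$\mathbb E(zr)=\frac\sigma\lambda\Big\{\kappa(g,\vartheta)-\mathbb E\frac{\lambda g'(u)}{1+\lambda g'(u)}\Big\}.\tag{S3}$$

Below, $\Theta$ is a compact box of parameters with $\sigma,\lambda>0$, taken as large as needed. By monotonicity in (S2), two scalar models built on the same $(O,G)$, with parameters in $\Theta$, satisfy
$$|u-\tilde u|+|r-\tilde r|\le C(1+|B|+|G|)\big(|\vartheta-\tilde\vartheta|+\|g-\tilde g\|_\infty\big).\tag{S4}$$

**Lemma 2.** *Let $\vartheta,\tilde\vartheta\in\Theta$ be $\eta$-stationary for the same $g\in\mathcal G_L$.*

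*(a) If $|\kappa(g,\vartheta)-\kappa(g,\tilde\vartheta)|\le\eta$ or $|\lambda-\tilde\lambda|\le\eta$, then $|\vartheta-\tilde\vartheta|\le C\eta$.*

*(b) If $\eta=0$ and $\kappa(g,\vartheta)<\kappa(g,\tilde\vartheta)$, then $\lambda<\tilde\lambda$.*

*Proof.* Write $\Delta=|\vartheta-\tilde\vartheta|$ and $I=\mathbb E\{(u-\tilde u)(r-\tilde r)\}$. Since $0<g'\le L$, we have $I\le-\mathbb E(r-\tilde r)^2/L$.

On the event $\{|B|\le M,|G|\le1\}$, both indices are bounded, so $|u-\tilde u|\le C|r-\tilde r|$. On this event, (S2) gives
$$|B^\top(c-\tilde c)+(\sigma-\tilde\sigma)G+(\lambda-\tilde\lambda)\tilde r|\le C|r-\tilde r|.$$
Given such $(B,G)$, each value of $D$ has probability at least $1/C$, and the two values of $\tilde r$ differ by at least $1/C$. This bounds $(\lambda-\tilde\lambda)^2$ by $C\,\mathbb E(r-\tilde r)^2$. For large $M$, the second-moment matrix of $(B,G)$ on the event is nonsingular, which bounds the other coordinates in the same way. Therefore, $I\le-\Delta^2/C$.

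Next, let $s^2=\mathbb Er^2$, $\tilde s^2=\mathbb E\tilde r^2$, and $x=s\tilde\sigma/(\tilde s\sigma)$. Expand $I$ using (S2), together with $\mathbb E(Br)=O(\eta)$ and $\mathbb E(Gr)=-\lambda s^2/\sigma+O(\eta)$. This gives
$$I=\lambda s^2\frac{\tilde\sigma}\sigma+\tilde\lambda\tilde s^2\frac\sigma{\tilde\sigma}-(\lambda+\tilde\lambda)\mathbb E(r\tilde r)+O(\eta\Delta)\ge\frac{s\tilde s}x(x-1)(\lambda x-\tilde\lambda)-C\eta\Delta.$$
Here, $x-1=O(\Delta)$ and $(\lambda x/\tilde\lambda)^2=\kappa(g,\vartheta)/\kappa(g,\tilde\vartheta)$.

Under the first condition in (a), $\lambda x-\tilde\lambda=O(\eta)$. Under the second, $(x-1)(\lambda x-\tilde\lambda)\ge(x-1)(\lambda-\tilde\lambda)$. In both cases, $I\ge-C\eta\Delta$, which proves (a). In (b), $\lambda x<\tilde\lambda$ and $I\le0$ force $x\ge1$, so $\lambda<\tilde\lambda$. ∎

### S4. The law of the fitted index

Fix $g$, condition on $O_1,\ldots,O_N$, and put $k=m-1$. Let $\Omega$ be the set of $z\in\mathbb R^N$ for which $(\mathbf B,z)$ has full column rank and the equations
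$$(\mathbf B,z)^\top r=0,\qquad r=D-g(\mathbf Bc+\sigma z),$$
have a solution with $\sigma>0$. By the implicit function theorem, $\Omega$ is open, and $c(z)$, $\sigma(z)$, and $r(z)$ are continuously differentiable on it. Define
$$\lambda(z)=\sqrt k\,\sigma(z)/|r(z)|,\qquad \vartheta(z)=(c(z),\sigma(z),\lambda(z)).$$
For the actual fit, let $\hat\xi=\hat w/|\hat w|$ and $\hat z=\mathbf Z\hat\xi$. On the event of Lemma 1, $\hat z\in\Omega$, $r(\hat z)=\hat r$, and $\vartheta(\hat z)\in\Theta$.

Given the $O_i$, independent copies of $z$ from (S2) have joint density
$$\mathsf p_\vartheta(z)=\prod_i\gamma\big[z_i-\lambda\{D_i-g(u_i)\}/\sigma\big]\{1+\lambda g'(u_i)\},\qquad u_i=B_i^\top c+\sigma z_i,$$
where $\gamma$ is the standard normal density. Let $P_v$ be the projection orthogonal to a vector $v$. Let $Q_{\xi,z}$ be the law of $z\xi^\top+P_{r(z)}\mathbf Z^0P_\xi$, where $\mathbf Z^0$ is a standard Gaussian matrix.

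**Lemma 3.** *For large $N$ and every measurable set $\mathcal E$,*
$$\mathbb P\{\hat\xi\text{ exists},\ (\hat\xi,\mathbf Z)\in\mathcal E\mid O_1,\ldots,O_N\}\le N^2\int\!\!\int_\Omega\big[Q_{\xi,z}\{(\xi,\mathbf Z)\in\mathcal E\}\big]^{1/2}\,\mathsf p_{\vartheta(z)}(z)\,dz\,d\xi,$$
*where $d\xi$ is the uniform probability on the sphere $\mathbb S^k$.*

*Proof.* The direction $\hat\xi$ is a zero of $F(\xi)=\mathbf Z^\top r(\mathbf Z\xi)$. This is a tangent vector field on an open subset of the sphere, because $z^\top r(z)=0$.

For fixed $\xi$, split $\mathbf Z$ into $z=\mathbf Z\xi$ and its independent $N\times k$ component $\mathbf Z'$ on $\xi^\perp$. Given $z$, the vector $F(\xi)=\mathbf Z'^\top r$ has density $(2\pi|r|^2)^{-k/2}$ at zero. Given also $F(\xi)=0$, the matrix $\mathbf Z$ has law $Q_{\xi,z}$.

Put $W=\operatorname{diag}\{g'(u_i)\}$ and $R=(\mathbf B,z)$. At a zero of $F$, a tangent perturbation of $\xi$ gives $r^\top dz=0$. Differentiating $R^\top r=0$ then shows that $dr=-\sigma\widetilde W\,dz$, where
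$$0\preceq\widetilde W=W-WR(R^\top WR)^{-1}R^\top W\preceq W.$$
Thus, the absolute Jacobian of $F$ is at most $\sigma^k\det(\mathbf Z'^\top W\mathbf Z')$.

Since $r\ne0$, the set $\{(\xi,\mathbf Z):F=0\}$ is a $C^1$ manifold. The area formula for its projection onto $\mathbf Z$ is the weighted Kac–Rice formula (Azaïs and Wschebor, 2009, Chapter 6). It bounds the probability in the lemma by
$$|\mathbb S^k|\int\!\!\int_\Omega\prod_i\gamma(z_i)\,\frac{\sigma^k}{(2\pi|r|^2)^{k/2}}\,\mathbb E_{Q_{\xi,z}}\{\det(\mathbf Z'^\top W\mathbf Z')1_{\mathcal E}\}\,dz\,d\xi.\tag{S5}$$

Let $\nu_1,\ldots,\nu_N$ be the eigenvalues of $P_rWP_r$. By interlacing, they are dominated, in order, by those of $W$. By the Cauchy–Binet formula, the determinant in (S5) has the law of
$$\sum_{|J|=k}\Big(\prod_{j\in J}\nu_j\Big)\det(\Gamma_J)^2,$$
where $\Gamma_J$ consists of the rows $J$ of an $N\times k$ standard Gaussian matrix. Each $\det(\Gamma_J)^2$ is distributed as a product of independent $\chi_1^2,\ldots,\chi_k^2$ variables. Its $L^2$ norm is $\{\prod_{j\le k}j(j+2)\}^{1/2}\le(k+1)!$. By Minkowski's inequality, for every $\lambda>0$,
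$$\|\det(\mathbf Z'^\top W\mathbf Z')\|_{L^2(Q_{\xi,z})}\le(k+1)!\,\lambda^{-k}\prod_i\{1+\lambda g'(u_i)\}.$$

Apply the Cauchy–Schwarz inequality in (S5), and take $\lambda=\lambda(z)$. Then $\sigma/(\lambda|r|)=k^{-1/2}$. Because $z^\top r=0$, we also have $|z-\lambda r/\sigma|^2=|z|^2+k$. We obtain the stated integral, multiplied by
$$|\mathbb S^k|\,(k+1)!\,(2\pi k)^{-k/2}\exp(k/2).$$
By Stirling's formula, this factor is $O(k^{3/2})$. ∎

We now transfer concentration inequalities from the scalar model to the fit. Fix $A\ge2$ and a nonrandom list of at most $N^A$ links in $\mathcal G_L$. Let $\hat g$ be selected from the list using only the $O_i$ and the fitted indices of the listed links. For each listed $g$, let $\vartheta_g$ be the point nearest to $\vartheta(\hat z)$ in a grid of $\Theta$ with mesh $N^{-A-2}$.

**Lemma 4.** *Under Assumption 1, the following hold with probability tending to one.*

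*(a) For every listed $g$, the sample means of $B\hat r$, $\hat z\hat r$, $\hat r^2$, and $\hat S(1-\hat S)$ are within $C\epsilon$ of their expectations in the scalar model $(g,\vartheta_g)$.*

*(b) For $f$ and $\Phi_N$ as in Theorem 3, the fit with link $\hat g$ satisfies*
$$|\mathbb P_N(f\varphi)-\mathbb E(f\varphi)|\le C\{\epsilon(\mathbb E\varphi^2)^{1/2}+\epsilon^2\}\quad\text{for all }\varphi\in\Phi_N,$$
*where the expectations refer to the scalar model $(\hat g,\vartheta_{\hat g})$.*

*Proof.* Fix a listed $g$ and a grid point $\vartheta=(c,\sigma,\lambda)$. By Lemma 1, on the event $\vartheta_g=\vartheta$ we may restrict attention to configurations with
$$\|\mathbf B\|+|z|\le C\sqrt N,\qquad |r(z)|^2\ge N/C,\qquad |\vartheta(z)-\vartheta|\le CN^{-A-2}.$$
There, $\log\mathsf p_\vartheta(z)$ is $CN$-Lipschitz in $\vartheta$, so $\mathsf p_{\vartheta(z)}(z)\le2\mathsf p_\vartheta(z)$. Replacing $\hat u_i$ by $B_i^\top c+\sigma z_i$ changes each average in the lemma by $O(N^{-2})$.

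Call the *reference law* that under which $\xi$ is uniform and, independently, the $(O_i,z_i)$ are independent draws from the scalar model $(g,\vartheta)$. On the restricted set, Lemma 3 gives probability at most $2N^{2-A'}$ to each of two kinds of event:

- an event determined by $(O,\xi,z)$ that has reference probability at most $N^{-A'}$;
- an event whose $Q_{\xi,z}$-probability is uniformly at most $N^{-2A'}$.

In each deviation bound below, $A'$ can be made arbitrarily large by increasing $C$. We may therefore take a union bound over all links, grid points, and test functions.

Part (a) now follows from Bernstein's inequality under the reference law, since the variables involved are subexponential. For part (b), put
$$f_\xi(o,s)=\mathbb Ef(o,s\xi+P_\xi Z),\qquad \bar f(o)=\mathbb Ef(o,Z).$$

*Step 1: replacing $f$ by $f_\xi$.* Under $Q_{\xi,z}$, the values $\varphi_i$ are fixed. The rows $Z_i'$ of $\mathbf Z'$ have covariance $P_r\otimes I_k$. Since $(P_r)_{ii}=1-O(1/N)$, this is at most twice its block diagonal. Under that condition, Chen, Dafnis and Paouris (2015, Theorem 1) show that
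$$\mathbb E\prod_iF_i(Z_i')\le\prod_i\{\mathbb EF_i(Z_i')^2\}^{1/2}$$
for nonnegative measurable $F_i$. Together with Hoeffding's lemma, this gives
$$\mathbb E\exp\Big\{t\sum_i\varphi_i(f_i-\mathbb Ef_i)\Big\}\le\exp\Big(t^2\sum_i\varphi_i^2\Big).$$
The law of each $Z_i'$ is within $O(\sqrt k/N)$ of $N(0,I_k)$ in total variation. Hence, outside an event of the second kind,
$$|\mathbb P_N[\varphi\{f-f_\xi(O,z)\}]|\le C\epsilon(\mathbb P_N\varphi^2)^{1/2}.$$

*Step 2: replacing averages by expectations.* Apply Bernstein's inequality under the reference law, given $\xi$. Outside an event of the first kind, $\mathbb P_N\varphi^2\le2\mathbb E\varphi^2+C\epsilon^2$ and
$$|\mathbb P_N(\varphi f_\xi)-\mathbb E(\varphi f_\xi)|\le C\{\epsilon(\mathbb E\varphi^2)^{1/2}+\epsilon^2\}.$$

*Step 3: replacing $f_\xi$ by $\bar f$.* In every scalar model under consideration, the density of $z$ given $O$ is at most $C\exp(-z^2/4)$. Thus,
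$$|\mathbb E\{\varphi(f_\xi-\bar f)\}|^2\le C\,\Xi(\xi)\,\mathbb E\varphi^2,\qquad \Xi(\xi)=\mathbb E\int\{f_\xi(O,s)-\bar f(O)\}^2\exp(-s^2/4)\,ds.$$
We claim that $\int\Xi(\xi)\,d\xi\le C/k$.

Fix $(o,s)$, and condition on the radius $\varrho$ of $s\xi+P_\xi Z$, for which $\varrho^2\sim s^2+\chi_k^2$. The point is then averaged over the directions whose inner product with $\xi$ is $t=s/\varrho$. By the Funk–Hecke and Laplace formulas, this averaging multiplies spherical harmonics of degree $j$ by $\mathbb E\{t+\mathrm i(1-t^2)^{1/2}\zeta\}^j$. Here, $\zeta$ is a coordinate of a uniform point on $\mathbb S^{k-1}$. For $j\ge1$, the squared modulus of this multiplier is at most $t^2+1/k$. By Jensen's inequality, the variance of $f_\xi(o,s)$ over $\xi$ is at most $C(1+s^2)/k$.

The mean of $f_\xi(o,s)$ over $\xi$ differs from $\bar f(o)$ by at most twice the total variation distance between $s^2+\chi_k^2$ and $G^2+\chi_k^2$. This is at most $C(1+s^2)/\sqrt k$, because the $\chi_k^2$ density is unimodal and bounded by $C/\sqrt k$. The claim follows.

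Rotating the rows of $\mathbf Z$ by a common orthogonal matrix preserves all fitted indices, and hence $\hat g$. It also rotates $\hat\xi$. Therefore, $\hat\xi$ for the selected link is uniform. By Markov's inequality, $\Xi(\hat\xi)\le\epsilon^2$ with probability tending to one. Since $\mathbb E(\varphi\bar f)=\mathbb E(\varphi f)$ in the scalar model, (b) follows. ∎

**Lemma 5.** *Under Assumption 1, each $g\in\mathcal G_L$ has a unique stationary parameter $\vartheta^*(g)$ with $\kappa(g,\vartheta^*(g))=\kappa$. It lies in $\Theta$ and is Lipschitz in $g$ for the supremum norm. On the event of Lemma 4(a), $|\vartheta_g-\vartheta^*(g)|\le C\epsilon$. Moreover, if $\operatorname{imb}(g,f)=\sup_\varphi|\mathbb E\{r\varphi(u)f\}|$ is computed in the scalar model $(g,\vartheta^*(g))$, then*
$$\sup_{g\in\mathcal G_L}|\operatorname{Imb}(g,f)-\operatorname{imb}(g,f)|=o_p(1).\tag{S6}$$

*Proof.* The fit satisfies $\mathbf B^\top\hat r=0$, $\hat z^\top\hat r=0$, and $\lambda(\hat z)^2|\hat r|^2=k\,\sigma(\hat z)^2$. By Lemma 4(a), $\vartheta_g$ is $C\epsilon$-stationary and $\kappa(g,\vartheta_g)=\kappa+O(\epsilon)$. For a fixed $g$, letting $N\to\infty$ and using compactness of $\Theta$ gives an exact solution. Lemma 2(a) and (S4) give uniqueness, the error bound, and the Lipschitz property.

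For a fixed pair $(g,\varphi)$, the convergence needed in (S6) follows from Lemma 4(b) and (S4). It is uniform in $\varphi$, because the test functions are totally bounded on compact intervals and $\mathbb P_N\hat u^2\le C$.

For uniformity in $g$, consider links $g_1,g_2$ with $\|g_1-g_2\|_\infty\le\eta$, and their fitted indices $\hat u_1,\hat u_2$. Both residual vectors are orthogonal to $\hat u_1-\hat u_2$. Hence,
$$\mathbb P_N[(\hat u_1-\hat u_2)\{g_1(\hat u_1)-g_1(\hat u_2)\}]\le\eta\,\mathbb P_N|\hat u_1-\hat u_2|\le C\eta.$$
The upper and lower bounds on $g_1'$ then give, for every $M$,
$$\mathbb P_N(\hat S^{g_1}-\hat S^{g_2})^2\le C\eta,\qquad \mathbb P_N\min(1,|\hat u_1-\hat u_2|)\le C/M^2+C_M\sqrt\eta.\tag{S7}$$
Thus, $\operatorname{Imb}(\cdot,f)$ is equicontinuous on the event of Lemma 1. So is $\operatorname{imb}(\cdot,f)$, by (S4). A finite net of $\mathcal G_L$ completes the proof. ∎

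### S5. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* By (S6), it suffices to prove the inequality in the scalar model $(g,\vartheta^*(g))$. Put $\eta=\operatorname{imb}(g,1)$ and $\bar\eta=\eta(1-\log\eta)$, with $\bar\eta=0$ if $\eta=0$.

Given $(O,Z)$, the variable $u+\lambda g(u)$ has law $N(B^\top c+\lambda D,\sigma^2)$. Let $\pi=\mathbb P\{D=1\mid X,Y(0),Y(1),u\}$ and $t=\lambda/\sigma^2$. Bayes' rule gives
$$\operatorname{logit}\pi=V-tB^\top c+t[u+\lambda\{g(u)-1/2\}].\tag{S8}$$
Write $V-tB^\top c=\delta_1+B_\circ^\top\delta$ and $\bar\pi=\mathbb E(\pi\mid u)$. All confounding that remains given $u$ is carried by the vector $\delta$. We show that $|\delta|\le C\bar\eta$.

We first bound the regressions on $u$. The density of $u$ given $O$ is at most $C$, and its marginal density is at least $\exp\{-C(1+u^2)\}$. Jensen's inequality, applied to $\exp(a|B|^2)$, therefore gives $\mathbb E(|B|^2\mid u)\le C(1+u^2)$. For $F=f$ or a coordinate of $B$, differentiating the Gaussian likelihood gives
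$$\frac d{du}\mathbb E(F\mid u)=\frac{1+\lambda g'(u)}{\sigma^2}\operatorname{Cov}(F,B^\top c+\lambda D\mid u).\tag{S9}$$
Consequently, if $\psi(u)$ is $\varphi(u)\mathbb E(f\mid u)$ or a coordinate of $\mathbb E(B\mid u)$, then $|\psi|+|\psi'|\le C(1+u^2)$. Clip the argument of $\psi$ to $[-M,M]$. Since $u$ has sub-Gaussian tails,
$$|\mathbb E\{r\psi(u)\}|\le\inf_{M\ge1}C\{M^2\eta+\exp(-M^2/C)\}\le C\bar\eta.\tag{S10}$$

Stationarity gives
$$0=\mathbb E(B_\circ r)=\mathbb E\{B_\circ(\pi-\bar\pi)\}+\mathbb E\{r\,\mathbb E(B_\circ\mid u)\}.$$
By (S10), the first term on the right has norm at most $C\bar\eta$. Let $(B',\pi')$ be a conditionally independent copy of $(B,\pi)$ given $u$. Then
$$\delta^\top\mathbb E\{B_\circ(\pi-\bar\pi)\}=\tfrac12\mathbb E\{\delta^\top(B_\circ-B_\circ')(\pi-\pi')\}\ge|\delta|^2/C.$$
To see the inequality, note that the integrand is nonnegative by (S8). On $\{|u|\le1,\ |B|\le M,\ |B'|\le M\}$, it is at least $\{\delta^\top(B_\circ-B_\circ')\}^2/C$. On this set, the conditional law of $B$ dominates a constant multiple of its marginal law. For large $M$, the covariance of $B_\circ$ given $|B|\le M$ is nonsingular.

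It follows that $|\delta|\le C\bar\eta$, and then $\mathbb E|\pi-\bar\pi|\le C\bar\eta$ by (S8). Finally,
$$\mathbb E\{r\varphi(u)f\}=\mathbb E\{(\pi-\bar\pi)\varphi(u)f\}+\mathbb E\{r\varphi(u)\mathbb E(f\mid u)\},$$
and both terms are at most $C\bar\eta$ in absolute value. ∎

We next record some facts about the links (3.2). With $v=g_\Lambda(1-g_\Lambda)$,
$$|\operatorname{logit}g_\Lambda(u)-u|\le2,\qquad g_\Lambda'=\frac v{1-\Lambda v},\qquad \partial_\Lambda g_\Lambda=(g_\Lambda-1/2)g_\Lambda'.\tag{S11}$$
Thus, for any $\bar\Lambda<4$, the links with $\Lambda\le\bar\Lambda$ lie in a common class $\mathcal G_L$, and $g_\Lambda$ and $g_\Lambda'$ are Lipschitz in $\Lambda$.

For $\Lambda>0$, let $\vartheta^\Lambda=(c_0,\sqrt\Lambda,\Lambda)$. In the scalar model $(g_\Lambda,\vartheta^\Lambda)$, equations (S2) and (3.2) give $g_\Lambda(u)=S_\Lambda$. By Proposition 1, $r$ is orthogonal to all functions of $(B,u)$, including $z$. Hence,
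$$\vartheta^\Lambda\text{ is stationary for }g_\Lambda,\qquad \kappa(g_\Lambda,\vartheta^\Lambda)=\Psi(\Lambda).\tag{S12}$$

*Proof of Theorem 2.* Suppose $g\in\mathcal G_L$ has $\operatorname{imb}(g,1)=0$. Then $\bar\pi=g(u)$, and the preceding proof gives $\delta=0$. With $\Lambda=t\lambda=\lambda^2/\sigma^2$, equation (S8) becomes
$$\operatorname{logit}g(u)-\Lambda\{g(u)-1/2\}=\delta_1+tu.$$
This holds for all $u$, by continuity. Differentiating at the point where $g=1/2$ gives $(4-\Lambda)g'=t>0$. Thus, $\Lambda<4$ and $g=g_\Lambda(\delta_1+t\,\cdot)$. Substituting (S2) into (S8) shows that $g(u)=\pi=S_\Lambda$. Therefore,
$$\kappa=\Lambda\,\mathbb Er^2=\Psi(\Lambda)<\kappa^*,\qquad \Lambda=\Lambda^*.$$

The function $\operatorname{imb}(\cdot,1)$ is continuous on the compact set $\mathcal G_L$ and does not depend on $N$. If $\kappa\ge\kappa^*$, it has no zero, and (S6) proves (i).

If $\kappa<\kappa^*$, then (S12) and uniqueness give $\vartheta^*(g_{\Lambda^*})=\vartheta^{\Lambda^*}$. Hence $\operatorname{imb}(g_{\Lambda^*},1)=0$, and $\operatorname{Cal}(g_{\Lambda^*})=o_p(1)$.

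If $\operatorname{Cal}(\hat g)=o_p(1)$, then (S6) and compactness show that $\hat g$ approaches the zero set of $\operatorname{imb}(\cdot,1)$ in probability. Every link in that set is an affine reparametrization of $g_{\Lambda^*}$, and so has the same fitted probabilities. Together with (S7), this proves the two displayed claims in (ii). The limit of the squared error follows from Lemma 4(b) and (S4), applied to the single link $g_{\Lambda^*}$ with $f=1,e,e^2$. It is positive because $\Lambda^*>0$. ∎

### S6. Proof of Theorem 3

Fix $\bar\Lambda\in(\Lambda^*,4)$. In Lemma 4, list the links of Step 0 with $\Lambda\le\bar\Lambda$, and select the last one if the search has not stopped earlier. Work on the event of that lemma.

In the scalar model $(g_\Lambda,\vartheta^*(g_\Lambda))$, denote the last parameter by $\lambda_\Lambda$, and put $H(\Lambda)=\Lambda\,\mathbb E[g_\Lambda(u)\{1-g_\Lambda(u)\}]$. By (S11) and (S3),
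$$H(\Lambda)=\mathbb E\frac{\Lambda g_\Lambda'(u)}{1+\Lambda g_\Lambda'(u)},\qquad \kappa=\mathbb E\frac{\lambda_\Lambda g_\Lambda'(u)}{1+\lambda_\Lambda g_\Lambda'(u)}.\tag{S13}$$
By Lemmas 4(a) and 5 and (S4), $H$ is Lipschitz, and the statistic in Step 0 equals $H(\Lambda)+O(\epsilon)$ uniformly over the list.

Since $\kappa<\Psi(\bar\Lambda)$, Lemma 2(b) and (S12) give $\lambda_{\bar\Lambda}<\bar\Lambda$. By (S13), $H(\bar\Lambda)>\kappa$. The search therefore stops within the list. The inequalities at $\hat\Lambda$ and $\hat\Lambda-1/N$ show that $H(\hat\Lambda)=\kappa+O(\epsilon)$. Also, $\hat\Lambda\ge4p/N$ is bounded away from zero.

With the law of $u$ held fixed, the derivative of $\lambda\mapsto\mathbb E\{\lambda g'/(1+\lambda g')\}$ is bounded below on bounded intervals. Thus, (S13) gives $\lambda_{\hat\Lambda}=\hat\Lambda+O(\epsilon)$. The second case of Lemma 2(a) now gives
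$$\vartheta^*(g_{\hat\Lambda})=\vartheta^{\hat\Lambda}+O(\epsilon).$$
It follows that $\Psi(\hat\Lambda)=\kappa+O(\epsilon)$. By Proposition 2, $\hat\Lambda=\Lambda^*+O(\epsilon)$, and hence $\vartheta_{\hat g}=\vartheta^{\Lambda^*}+O(\epsilon)$.

It remains to replace the scalar model in Lemma 4(b) by $(g_{\Lambda^*},\vartheta^{\Lambda^*})$. In the model $(g_\Lambda,\vartheta)$, the density of $u$ given $(O,Z)$ is
$$\sigma^{-1}\{1+\lambda g_\Lambda'(u)\}\,\gamma\big([u+\lambda\{g_\Lambda(u)-D\}-B^\top c]/\sigma\big).$$
Its score with respect to $(\Lambda,\vartheta)$ is bounded by $C(1+|G|)(1+|G|+|B|)$, so the Fisher information is bounded. The two laws $P$ and $\tilde P$ of $(O,Z,u)$ are therefore within Hellinger distance $C\epsilon$. The Cauchy–Schwarz and triangle inequalities give
$$|P(f\varphi)-\tilde P(f\varphi)|\le C\epsilon\big(\|\varphi\|_{L^2(P)}+\|\varphi\|_{L^2(\tilde P)}\big),\qquad \big|\|\varphi\|_{L^2(P)}-\|\varphi\|_{L^2(\tilde P)}\big|\le C\epsilon.$$
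Combining these with Lemma 4(b) proves the theorem. ∎

### S7. Proof of Theorem 4

Write $g=g_{\Lambda^*}$ and $u=u^*$. Let $\mathbb E_xF=\mathbb E(K_xF)/\mathbb EK_x$ and $\hat{\mathbb E}_xF=\mathbb P_N(K_xF)/\mathbb EK_x$, where the sample version uses $\hat u$. Since $\mathbb EK_x\ge h_1^l/C$, Theorem 3 gives
$$|(\hat{\mathbb E}_x-\mathbb E_x)(f\varphi)|\le C\{\epsilon_1(\mathbb E_x\varphi^2)^{1/2}+\epsilon_1^2\|\varphi\|_\infty\}.\tag{S14}$$
With probability tending to one, this holds for $f\in\{1,Y\}$, all $x\in\mathcal K_N$, and the polynomially many nonrandom functions $\varphi(D,u)$ used below.

We treat the arm $d=1$; the other arm is symmetric. Put
$$n_j=\mathbb E_xb_j,\qquad a_j=\mathbb E_x(b_jD),\qquad \mu_j=\mathbb E_x(b_jDY)/a_j,\qquad \rho_j=n_j/a_j,$$
and define $\hat n_j$, $\hat a_j$, and $\hat\mu_j$ using $\hat{\mathbb E}_x$. The contribution of this arm to (3.3) is $\sum_j\hat n_j\hat\mu_j/\sum_j\hat n_j$. By (S14), its denominator is $1+O(\epsilon_1)$.

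*Bias.* Let $\mu(u)=\mathbb E_x\{Y(1)\mid u\}$. Proposition 1 gives $a_j=\mathbb E_x(b_jg)$ and $\mu_j=\mathbb E_x(b_jg\mu)/a_j$.

By Assumption 2, $B$ and $u$ are uniformly sub-Gaussian under $\mathbb E_x$. The argument for (S9) therefore gives $|\mu'(u)|\le C(1+|u|)$. By (S11), $|(\log g)'|\le C$ and $1/g(u)\le C\exp|u|$. Hence $|\rho_jg-1|\le Ch_2$ on the support of $b_j$. Since $\mathbb E_x\{b_j(\rho_jg-1)\}=0$,
$$\sum_jn_j\mu_j-\mathbb E_xY(1)=\sum_j\mathbb E_x\big[b_j(\rho_jg-1)\{\mu(u)-\mu(jh_2)\}\big]=O(h_2^2)=O(\epsilon_1).$$

*Sampling error.* Let $\mathcal J=\{j:|jh_2|\le C\sqrt{\log N}\}$, with $C$ so large that $\sum_{j\notin\mathcal J}n_j\le1/N$. By (S14), $\sum_{j\notin\mathcal J}\hat n_j=O(\epsilon_1^2)$. As $|\mu_j|$ and $|\hat\mu_j|$ are at most one, these terms are negligible. For $j\in\mathcal J$, we have $1\le\rho_j\le N^{o(1)}$ and
$$\hat n_j\hat\mu_j-n_j\mu_j=(\hat n_j-n_j)\mu_j+\rho_j\hat{\mathbb E}_x\{b_jD(Y-\mu_j)\}+(\hat n_j-\rho_j\hat a_j)(\hat\mu_j-\mu_j).$$

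The first terms sum to $O(\epsilon_1)$, by (S14) with $\varphi=\sum_{\mathcal J}\mu_jb_j$.

For the second terms, note that $\mathbb E_x\{b_jD(Y-\mu_j)\}=0$. Apply (S14) to $D\sum_{\mathcal J}\rho_jb_j$ with $f=Y$, and to $D\sum_{\mathcal J}\rho_j\mu_jb_j$ with $f=1$. These functions are bounded by $N^{o(1)}$ and have second moments at most $C\,\mathbb E_x(1/g)\le C$. The second terms therefore sum to $O(\epsilon_1)$.

For the third terms, (S14) gives
$$|\hat n_j-\rho_j\hat a_j|\le C\rho_j(\epsilon_1\sqrt{a_j}+\epsilon_1^2),\qquad |\hat\mu_j-\mu_j|\le C\min(1,\epsilon_1/\sqrt{a_j}).$$
For the latter bound, we use $\hat a_j\ge a_j/2$ when $a_j$ exceeds a large multiple of $\epsilon_1^2$, and the trivial bound otherwise. Each product is at most $C\rho_j\epsilon_1^2$. Their sum is at most $N^{o(1)}\epsilon_1^2/h_2=N^{o(1)}\epsilon_1^{3/2}$, which is $o(\epsilon_1)$ because $Nh_1^l\ge N^b$.

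Combining the two arms gives $\hat\tau(x)=\mathbb E_x\tau(X^l)+O(\epsilon_1)$ uniformly over $\mathcal K_N$. The symmetry of $K$ and Assumption 2 give $\mathbb E_x\tau(X^l)=\tau(x)+O(h_1^2)$. ∎
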